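# Tight Distortion Bounds for Learned Laplacian Encodings and a Heat-Kernel Bourgain Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian positional encodings are meant to tell a graph neural network how far apart two nodes are. Ito et al. (2025) learn a filter over the whole spectrum in order to express a general family of spectral distances. We determine how closely this family can follow the shortest-path metric. On bounded-degree graphs with $n$ nodes, the best filter has worst-case distortion $\Theta(\sqrt n)$, even for cubic planar graphs. On vertex-transitive graphs with a fixed degree bound of at least five, the best fixed low-pass filter has worst-case distortion $\Theta(n^{1/5})$, while an explicit filter computed from the eigenvalues attains the optimal $O(\log n)$. We then remove the symmetry assumption by fitting the Laplacian itself and changing the norm. Every connected graph has edge weights for which the time-integrated Hellinger distance between rows of the heat kernel has distortion at most $32\log n$. Bourgain's bound for graph metrics is therefore attained by a single diffusion on the graph. The weights come from a fixed-point theorem, and we give no efficient algorithm for finding them.

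## 1 INTRODUCTION

A positional encoding (PE) should place nearby nodes close together and distant nodes far apart. Laplacian PEs pursue this goal by weighting each eigenvector with a function of its eigenvalue, called a filter. Commute time, diffusion distance and biharmonic distance all arise in this way. The learnable encoding LLPE of Ito et al. (2025) fits the filter to the graph, and its expressivity guarantee is stated for the resulting family of spectral distances. The value of that guarantee depends on whether any member of the family reflects the geometry of the graph.

To see the difficulty, join two large clusters by a long, wide tube, attached to each cluster by one edge. A random walk finds the two attaching edges about as hard to cross as the whole tube. We will show that every eigenvector can inherit this defect, so that no weighting of eigenvectors repairs it. Euclidean space is not the obstacle, since every $n$-point metric embeds in it with distortion $O(\log n)$ (Bourgain, 1985).

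We ask when Laplacian encodings reach Bourgain's bound, and what must be learned for them to do so. Table 1 gives the answer for filters.

**Table 1:** Worst-case distortion over connected graphs with at most $n$ nodes and a fixed degree bound $\Delta\ge5$.

| | One fixed low-pass filter | Filter fitted to the graph |
|---|---|---|
| All graphs | $\Theta(n^{1/2})$ | $\Theta(n^{1/2})$ |
| Vertex-transitive graphs | $\Theta(n^{1/5})$ | $\Theta(\log n)$ |

Our contributions are as follows.

- **Limits of Filters.** We find the exact exponents $1/2$ and $1/5$ in Table 1. In the worst case over bounded-degree graphs, no filter beats commute time by more than a constant factor.
- **An Optimal Filter under Symmetry.** Normalizing diffusion distances by the heat trace gives distortion at most $12\sqrt\Delta\log n$ on every connected vertex-transitive graph of degree $\Delta$.
- **A Guarantee for LLPE.** LLPE sees only one vector from each eigenspace. With random eigenbases, it still achieves polylogarithmic distortion on bounded-degree vertex-transitive graphs, for pairs beyond a polylogarithmic distance.
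- **Bourgain's Bound on Every Graph.** With fitted edge weights, and with heat-kernel rows compared in Hellinger or total variation distance, the distortion is at most $32\log n$ on every connected graph.

## 2 BACKGROUND

We begin with spectral distances and their relation to LLPE, and then define distortion. Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes, shortest-path metric $d$ and diameter $D$. Logarithms are natural.

### 2.1 Spectral Distances and LLPE

Let $\mathbf L=\operatorname{diag}(\deg)-\mathbf A$ have eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\mathbf u_k$. A *filter* is a function $r:(0,\infty)\to[0,\infty)$, and it is *low-pass* if it is non-increasing. Following Definition 4.2 of Ito et al., its *spectral distance* is given by

$$f_r(x,y)^2=\sum_{k\ge2} r(\lambda_k)\,\big(\mathbf u_k(x)-\mathbf u_k(y)\big)^2 .$$

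On regular graphs the normalized Laplacian yields the same family. All graphs in our lower bounds are regular.

The columns of an LLPE are $h_j(\mathbf L)\mathbf z$, where $\mathbf z=\sum_k\mathbf u_k$ and the $h_j$ are learned polynomials. We write $\mathbf P_x$ for the row of node $x$. When the eigenvalues are simple, every $f_r$ has the form $\|\mathbf P_x-\mathbf P_y\|$.

We say that the eigenbases are *random* if they are chosen uniformly and independently in each eigenspace. In that case $\mathbb E\,\mathbf z\mathbf z^\top=\mathbf I$. For fixed $h_j$ this gives $\mathbb E\|\mathbf P_x-\mathbf P_y\|^2=f_r(x,y)^2$ with $r=\sum_jh_j^2$.

### 2.2 Distortion and Symmetry

**Distortion.** For a pseudometric $f$ on $V$, let

$$\operatorname{dist}(f)=\max_{x\ne y}\frac{f(x,y)}{d(x,y)}\cdot\max_{x\ne y}\frac{d(x,y)}{f(x,y)},$$

with value $\infty$ if $f$ identifies two nodes. By the triangle inequality, the first maximum is attained on an edge. Every Euclidean embedding of a bounded-degree expander has distortion $\Omega(\log n)$ (Linial et al., 1995).

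**Walk-Regular Graphs.** A graph is *walk-regular* if every power of $\mathbf A$ has constant diagonal. Such graphs are regular, and they include all vertex-transitive and all distance-regular graphs.

## 3 ANALYSIS OF SPECTRAL DISTANCES

This section establishes two limitations. The first applies to every filter on general graphs. The second applies to fixed filters on symmetric graphs.

### 3.1 Learned Filters on General Graphs

The benchmark is a standard bound for commute time.

**Proposition 3.1.** *For $r(\lambda)=1/\lambda$ we have $\operatorname{dist}(f_r)\le\sqrt{|E|}$.*

Indeed, $f_r^2$ is the effective resistance, which is at most 1 on edges. Testing it with the potential $d(x,\cdot)$, whose energy is at most $|E|$, gives $f_r(x,y)^2\ge d(x,y)^2/|E|$. Our first theorem shows that learning cannot improve the order of this bound.

**Theorem 3.2.** *For every $b=2^s$ with $s\ge2$, there is a cubic planar graph $G_b$ with $n=6b^2+2b-4$ nodes on which **every** filter satisfies*

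$$\operatorname{dist}(f_r)\ge\sqrt n/203 .$$

*The same holds if each vector of any eigenbasis receives its own nonnegative weight.*

The proof is in Appendix A.2. The theorem concerns spectral distances. It does not cover LLPE coefficients fitted to a particular choice of eigenvector signs, which can reproduce an arbitrary matrix when the spectrum is simple.

### 3.2 Fixed Filters on Vertex-Transitive Graphs

The graph $G_b$ has a few exceptional edges. One might hope that a standard filter suffices when all nodes look alike, but the loss remains polynomial.

**Theorem 3.3.** *Fix $\Delta\ge5$, and let $\mathcal T_n$ be the class of connected vertex-transitive graphs with at most $n$ nodes and degree at most $\Delta$. Then*

$$\inf_{r\text{ low-pass}}\ \max_{G\in\mathcal T_n}\operatorname{dist}(f_r)=\Theta_\Delta(n^{1/5}).$$

The proof is in Appendix A.3. Two graphs can share their low eigenvalues while these make up very different fractions of the two spectra. A fixed filter cannot weight them correctly for both, which suggests normalizing by the density of eigenvalues.

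## 4 LAPLACIAN ENCODINGS WITH LOW DISTORTION

We now introduce that normalization and prove its optimality on symmetric graphs. We next show how much of the guarantee LLPE retains, and finally treat arbitrary graphs.

### 4.1 The Heat-Trace Filter

Let $Z(t)=\sum_{k=1}^ne^{-t\lambda_k}$ be the heat trace. Define the low-pass filter

$$r_\star(\lambda)=\int_0^\infty \frac{n\,e^{-t\lambda}}{Z(t)}\,dt .$$

It mixes the diffusion distances of all times and has no tunable parameter.

**Theorem 4.1.** *If $G$ is walk-regular of degree $\Delta$, then for all nodes $x,y$,*

$$\frac{d(x,y)}{\sqrt{72\,\Delta\log n}}\le f_{r_\star}(x,y)\le\sqrt{2\log n}\;d(x,y).$$

*Hence $\operatorname{dist}(f_{r_\star})\le12\sqrt\Delta\log n$. If $G$ is also edge-transitive, the bound improves to $12\log n$.*

The proof is in Appendix B.1. Cayley expanders show that the order $\log n$ is optimal even among all Euclidean embeddings.

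Under two-class heterophily, nodes tend to share a label when a short walk of even length joins them. Both ends of the spectrum together capture this metric.

**Corollary 4.2.** *Let $G$ be walk-regular of degree $\Delta$ and not bipartite, and let $r_\star$ be the heat-trace filter of its bipartite double cover. The filter $r_\star(\lambda)+r_\star(2\Delta-\lambda)$ approximates the length of the shortest even walk with distortion at most $12\sqrt\Delta\log(2n)$.*

### 4.2 Realization by LLPE

Symmetric graphs have repeated eigenvalues. The construction that Ito et al. use to realize $f_r$ isolates each eigenvector by its eigenvalue, so it does not apply to them. Nevertheless, the single vector $\mathbf z$ carries the large-scale geometry.

**Theorem 4.3.** *Let $G$ be walk-regular of degree $\Delta$ with $n\ge3$, and let the eigenbases be random. Put $K=C_\Delta(\log n)^{3/2}\log\log n$ for a suitable constant $C_\Delta$. With probability at least $1-1/n$, there is an LLPE of dimension $O(\log n)$ and order less than $n$ such that*

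$$\|\mathbf P_x-\mathbf P_y\|\le d(x,y)\ \text{ for all }x,y,\qquad \|\mathbf P_x-\mathbf P_y\|\ge \frac{d(x,y)}K\ \text{ whenever }d(x,y)\ge K .$$

Appendix B.2 contains the proof, together with an example showing that the closest pairs must be excluded.

### 4.3 Extension to All Graphs

By Theorem 3.2, a guarantee for all graphs requires more than a better filter. We make two changes: we fit the edge weights, and we compare heat-kernel rows as probability distributions.

**Definition 4.4.** Let $w$ be positive edge weights with sum 1. Put $\pi(x)=\frac12\sum_{y\sim x}w_{xy}$, $\mathbf Q(x,y)=w_{xy}/(2\pi(x))$ and $\mathbf H_t=e^{-t(\mathbf I-\mathbf Q)}$. Define

$$\operatorname{hel}_w(x,y)^2=\int_0^\infty\sum_z\Big(\sqrt{\mathbf H_t(x,z)}-\sqrt{\mathbf H_t(y,z)}\Big)^2dt,$$

$$\operatorname{tv}_w(x,y)^2=\int_0^\infty\Big(\tfrac12\sum_z|\mathbf H_t(x,z)-\mathbf H_t(y,z)|\Big)^2dt .$$

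The first is a Euclidean distance, induced by $x\mapsto\big(\sqrt{\mathbf H_t(x,z)}-\sqrt{\pi(z)}\big)_{t,z}$.

**Theorem 4.5.** ***Every** connected graph has weights $w$, with $w_e\ge1/(2|E|)$, such that for all nodes $x,y$,*

$$\frac{d(x,y)}{32\sqrt{\log n}}\le\operatorname{tv}_w(x,y)\le\operatorname{hel}_w(x,y)\le\sqrt{\log n}\;d(x,y).$$

*In particular, both distances have distortion at most $32\log n$.*

One set of weights serves all pairs and all scales, with no assumption on degrees. A Johnson–Lindenstrauss projection turns $\operatorname{hel}_w$ into a PE of dimension $O(\log n)$ and distortion $O(\log n)$.

The proof is in Appendix B.3. For any weights, entropy dissipation bounds the weighted mean of the squared edge lengths. Brouwer's theorem then provides weights that concentrate on the edges they themselves make longest, so the mean controls the maximum. This step cannot be skipped.

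**Proposition 4.6.** *With uniform weights on $G_b$, both distances have distortion $\Omega(\sqrt n/\log n)$.*

## 5 RELATED WORK

Heat-kernel embeddings of manifolds go back to Bérard et al. (1994). Jones et al. (2008) obtain local bi-Lipschitz charts from eigenfunctions, and Portegies (2016) obtains almost isometric embeddings under curvature and injectivity bounds. Coifman and Lafon (2006) introduced diffusion distances for data. Leeb and Coifman (2016) compare heat-kernel rows in $\ell^1$ across scales, and Moon et al. (2019) compare them after an entrywise nonlinearity. To our knowledge, Theorems 4.1 and 4.5 are the first to attain Bourgain's bound with such distances without geometric regularity assumptions.

Von Luxburg et al. (2014) show that commute time degenerates on large geometric graphs. Their result concerns one filter, whereas Theorem 3.2 concerns all of them. Work on PEs has studied distinguishing power (Zhang et al., 2024; Flora et al., 2026) and node identification (Yan et al., 2026), which are different questions from metric distortion.

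Several of our ingredients have earlier sources. Telescoping a logarithmic volume over scales is the idea behind measured descent (Krauthgamer et al., 2005). Tessera (2011) embeds groups using compactly supported functions of low energy, and Saloff-Coste and Zheng (2016) relate such embeddings to return probabilities. Erschler and Karlsson (2010) and Benjamini et al. (2015) use entropy increments to compare walks started at neighboring nodes. Our volume bound on the spectral measure follows Lyons and Oveis Gharan (2018). Sun et al. (2006) connect edge reweighting to embeddings of maximum variance.

## 6 CONCLUSION

We determined the worst-case distortion of learned spectral distances on bounded-degree graphs. Learning the filter does not improve the order $\sqrt n$ in general, but it reduces $n^{1/5}$ to $\log n$ on vertex-transitive graphs. Fitting edge weights and using Hellinger distance gives $O(\log n)$ on every graph. Two questions remain open: whether these weights can be found in polynomial time, and whether one reweighting always admits an ordinary spectral distance of polylogarithmic distortion.

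## References

- Benjamini, I., Duminil-Copin, H., Kozma, G., and Yadin, A. (2015). Disorder, entropy and harmonic functions. *Ann. Probab.*
- Bérard, P., Besson, G., and Gallot, S. (1994). Embedding Riemannian manifolds by their heat kernel. *Geom. Funct. Anal.*
- Bourgain, J. (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*
- Carne, T. K. (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.*
- Coifman, R. and Lafon, S. (2006). Diffusion maps. *Appl. Comput. Harmon. Anal.*
- Erschler, A. and Karlsson, A. (2010). Homomorphisms to ℝ constructed from random walks. *Ann. Inst. Fourier.*
- Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. (2026). Understanding truncated positional encodings for graph neural networks. arXiv:2606.13671.
- Ito, M., Zhu, J., Chen, D., Koutra, D., and Wiens, J. (2025). Learning Laplacian positional encodings for heterophilous graphs. *AISTATS.*
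- Jones, P., Maggioni, M., and Schul, R. (2008). Manifold parametrizations by eigenfunctions of the Laplacian and heat kernels. *PNAS.*
- Krauthgamer, R., Lee, J. R., Mendel, M., and Naor, A. (2005). Measured descent: a new embedding method for finite metrics. *Geom. Funct. Anal.*
- Leeb, W. and Coifman, R. (2016). Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. *J. Fourier Anal. Appl.*
- Linial, N., London, E., and Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica.*
- Lubotzky, A. (1994). *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser.
- Lyons, R. and Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. *IMRN.*
- Moon, K. et al. (2019). Visualizing structure and transitions in high-dimensional biological data. *Nat. Biotechnol.*
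- Portegies, J. (2016). Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.*
- Saloff-Coste, L. and Zheng, T. (2016). Random walks and isoperimetric profiles under moment conditions. *Ann. Probab.*
- Sun, J., Boyd, S., Xiao, L., and Diaconis, P. (2006). The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Rev.*
- Tessera, R. (2011). Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Comment. Math. Helv.*
- Tessera, R. and Tointon, M. (2018). Properness of nilprogressions and the persistence of polynomial growth of given degree. *Discrete Anal.*
- Tessera, R. and Tointon, M. (2021). A finitary structure theorem for vertex-transitive graphs of polynomial growth. *Combinatorica.*
- von Luxburg, U., Radl, A., and Hein, M. (2014). Hitting and commute times in large random neighborhood graphs. *JMLR.*
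- Yan, Z., Xie, Z., Liu, C., Lv, Y., and Duan, R. (2026). Information-theoretic limits of node localization under hybrid graph positional encodings. arXiv:2603.25030.
- Zhang, B., Zhao, L., and Maron, H. (2024). On the expressive power of spectral invariant graph neural networks. arXiv:2406.04336.

# Supplementary Material

## A PROOFS FOR SPECTRAL DISTANCES

### A.1 Background and Lemmas

Let $\mu=\frac1n\sum_k\delta_{\lambda_k}$, and let $\mathbf e_x$ be the indicator of node $x$. Then $f_r(x,y)^2=(\mathbf e_x-\mathbf e_y)^\top r(\mathbf L)(\mathbf e_x-\mathbf e_y)$, whatever finite value is assigned to $r(0)$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $\Delta$.

**Lemma A.1.** *Let $G$ be walk-regular.*

*(a) For every filter $r$ and node $x$, $\ \sum_{y\sim x}f_r(x,y)^2=2\int\lambda\, r\,d\mu$.*

*(b) If $q$ is a polynomial of degree less than $d(x,y)$, then $(\mathbf e_x-\mathbf e_y)^\top q(\mathbf L)(\mathbf e_x-\mathbf e_y)=2\int q\,d\mu$.*

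*Proof.* For any function $q$, the matrix $q(\mathbf L)$ is a polynomial in $\mathbf A$, so its diagonal is constant and equals $\int q\,d\mu$. The quadratic form is therefore $2q(\mathbf L)(x,x)-2q(\mathbf L)(x,y)$. Summing over $y\sim x$ gives $2(\mathbf Lq(\mathbf L))(x,x)$, which proves (a). In (b), the entry $q(\mathbf L)(x,y)$ vanishes. ∎

We use the Carne–Varopoulos bound in the following form.

**Lemma A.2.** *In the setting of Definition 4.4, suppose $\min\pi\ge n^{-4}$. If $d(x,y)\ge s\ge8\log n$ and $t\le s^2/(64\log n)$, then $\mathbf H_t(x,y)\le1/(4n)$.*

*Proof.* Let $S_t$ be the rate-one simple random walk on $\mathbb Z$, and let $T_j$ be the Chebyshev polynomials. The formula of Carne (1985) gives $\mathbf H_t=\mathbb E\,T_{|S_t|}(\mathbf Q)$. The entry $T_j(\mathbf Q)(x,y)$ vanishes for $j<d(x,y)$. Since $T_j(\mathbf Q)$ is a contraction on $\ell^2(\pi)$, this entry is always at most $\sqrt{\pi(y)/\pi(x)}\le n^2$.

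Take $a=8\log n/s\le1$, so that $\cosh a-1\le a^2$. Then $\mathbb P(|S_t|\ge s)\le2e^{ta^2-as}\le2n^{-7}$. Hence $\mathbf H_t(x,y)\le2n^{-5}\le1/(4n)$. ∎

The next result is needed only for the upper bound in Theorem 3.3. Let $v(\rho)$ be the number of nodes in a ball of radius $\rho$.

**Theorem A.3** (Tessera and Tointon, 2018, 2021). *For each integer $j\ge1$ there are $\varepsilon,C>0$ with the following property. If a connected, locally finite, vertex-transitive graph satisfies $v(\rho)\le\varepsilon\rho^{j+1}$ for a positive integer $\rho$, then $v(R)\le C(R/\rho)^jv(\rho)$ for all integers $R\ge\rho$.*

### A.2 Learned Filters on General Graphs

*Proof of Theorem 3.2.* **Construction.** The graph has three kinds of parts.

- The *tube* has $2b$ layers, each a copy of $\mathbb Z/b\mathbb Z$. Consecutive layers are joined alternately by a zigzag ($i$ to $i$ and $i+1$) and a matching ($i$ to $i$), starting and ending with a zigzag.
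- Each end layer, in order, is the leaf set of a complete binary tree of depth $s$. The two roots are $x'$ and $y'$.
- Each of two *bulbs* is a complete binary tree of depth $2s$ whose leaves are joined in order by a cycle. Their roots $x$ and $y$ are attached by the bridges $xx'$ and $yy'$.

The graph is cubic. It is planar because the tube and its trees can be drawn on a capped cylinder, each bulb is planar, and bridges preserve planarity. We have $n=6b^2+2b-4\le7b^2$ and $d(x,y)\ge2b$. The bulb $B$ containing $x$ has $2b^2-1$ nodes, so $n/4\le|B|\le n/2$.

Regard each level of each tree as a layer too, and call a vector *radial* if it is constant on layers. Nodes in the same layer have equally many neighbors in any given layer. Hence averaging over layers commutes with $\mathbf L$.

**Two spectral gaps.** Let $N_i$ count the edges between layers $i$ and $i+1$. The four trees, the two bridges and the tube give $\sum_i1/N_i\le4+2+2=8$. For radial $\mathbf u$ with mean zero, Cauchy–Schwarz yields

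$$\|\mathbf u\|^2\le n(\max\mathbf u-\min\mathbf u)^2\le8n\,\mathbf u^\top\mathbf L\mathbf u. \tag{1}$$

Next let $\mathbf L_B$ be the Laplacian of the bulb alone, and take a nonconstant radial eigenvector with eigenvalue $\beta$. Let $g_i$ be its value at depth $i$ minus its value at depth $i-1$, and set $g_0=g_{2s+1}=0$. Applying $\mathbf L_B$ gives the value $g_i-2g_{i+1}$ at depth $i$, so

$$\beta g_i=3g_i-g_{i-1}-2g_{i+1}\qquad(1\le i\le2s).$$

This tridiagonal matrix is similar to the symmetric one with diagonal 3 and off-diagonal $-\sqrt2$. Thus $\beta\ge3-2\sqrt2>1/6$.

**An inequality for every eigenvector.** Suppose $\mathbf L\mathbf u=\lambda\mathbf u$ with $\lambda>0$. We claim that

$$\mathbf u(x)^2\le44^2\sum_{z\sim x}(\mathbf u(x)-\mathbf u(z))^2. \tag{2}$$

If $\lambda>1/12$, this follows from $\lambda\mathbf u(x)=\sum_{z\sim x}(\mathbf u(x)-\mathbf u(z))$.

If $\lambda\le1/12$, it suffices to show $|\mathbf u(x)|\le44|J|$, where $J=\mathbf u(x)-\mathbf u(x')$. Averaging over layers changes neither quantity, so we may assume that $\mathbf u$ is radial and nonzero. Then $\lambda\ge1/(8n)$ by (1). On $B$ we have $(\mathbf L_B-\lambda)\mathbf u=-J\mathbf e_x$. Expanding in orthonormal radial eigenvectors $\phi_i$ of $\mathbf L_B$, with eigenvalues $\beta_i$, gives

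$$|\mathbf u(x)|=|J|\,\Big|\sum_i\frac{\phi_i(x)^2}{\beta_i-\lambda}\Big|\le|J|\Big(\frac1{|B|\lambda}+12\Big)\le44|J|.$$

This proves (2), and the same inequality holds at $y$.

Consequently, $(\mathbf u(x)-\mathbf u(y))^2$ is at most $2\cdot44^2$ times the sum of the squared increments of $\mathbf u$ over the six edges at $x$ and $y$. Sum this over an eigenbasis with any nonnegative weights. The resulting distance $f$ satisfies $f(x,y)\le44\sqrt{12}\,\max_{e\in E}f(e)$. Therefore $\operatorname{dist}(f)\ge2b/153\ge\sqrt n/203$. ∎

### A.3 Fixed Filters on Vertex-Transitive Graphs

*Proof of the lower bound in Theorem 3.3.* We may assume that $n$ is large. The modular generators of orders 2 and 3 give cubic Cayley graphs of $\mathrm{PSL}_2(p)$. By Selberg's theorem, their spectral gaps are at least an absolute constant $\gamma>0$ (see Lubotzky, 1994). Using Bertrand's postulate, choose such a graph $X$ with $N\asymp n^{4/5}$ nodes. Choose also an even $\ell\asymp n^{1/5}$ with $\ell N\le n$.

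The Cartesian products $G'=C_\ell\,\square\,K_4$ and $G''=C_\ell\,\square\,X$ belong to $\mathcal T_n$. We call the copies of the second factor *fibers*. The eigenvalues are sums $\alpha+\beta$ of a cycle eigenvalue and a fiber eigenvalue.

Fix a low-pass filter $r$ with finite distortions $\kappa'$ and $\kappa''$ on these graphs. Let $\sigma$ be the squared $f_r$-length of an edge of $C_\ell$ itself. In $G'$, a cycle edge has squared length at least $\sigma/4$, and a fiber edge has squared length at most $2r(4)$. Hence $r(4)>0$, which forces $\sigma>0$, and

$$\kappa'^2\ge\frac{\sigma}{8\,r(4)}.$$

In $G''$, put $a=\frac1{\ell N}\sum_{\alpha}\sum_{\beta>0}r(\alpha+\beta)$. A constant fraction of the $\alpha$ are at most $1/2$. The $\beta$ have mean 3, so at least a seventh of them are at most $7/2$. Since $r$ is low-pass, $a\gtrsim r(4)$.

The squared lengths of the $3\ell N/2$ fiber edges sum to $\sum_\alpha\sum_{\beta>0}\beta\,r(\alpha+\beta)$. One of them is therefore at least $2\gamma a/3$.

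Now take two antipodal nodes in one copy of the cycle. The terms with $\beta=0$ contribute at most $\sigma\ell^2/(4N)$ to their squared distance. The other terms form a positive semidefinite matrix with constant diagonal $a$, so they contribute at most $4a$. Thus

$$\kappa''^2\ge\frac{(2\gamma a/3)\,\ell^2/4}{\sigma\ell^2/(4N)+4a}\gtrsim\min\Big(\frac{N}{\kappa'^2},\ \ell^2\Big).$$

It follows that $\max(\kappa',\kappa'')\gtrsim\min(N^{1/4},\ell)\gtrsim n^{1/5}$. ∎

*Proof of the upper bound in Theorem 3.3.* Let $K=\lceil n^{1/5}\rceil$. Define $r$ by

$$r(\rho^{-2})=\rho^3g(\rho),\qquad g(\rho)=1+K^2\min\big\{(\rho/K)^3,\ (K/\rho)^{1/3}\big\}.$$

The function $\rho^3g(\rho)$ is increasing, so $r$ is low-pass. The function $\rho^{-3}g(\rho)$ is decreasing.

**Volume growth.** Fix $G\in\mathcal T_n$. For integers $1\le\rho\le D$ let $\theta(\rho)=v(\rho)/\rho\ge1$, and set $\theta(\rho)=\theta(D)$ for $\rho>D$. If $\rho\le R\le D$, a ball of radius $R$ contains at least $R/(4\rho)$ disjoint balls of radius $\rho$, centered along a geodesic. Together with Theorem A.3, this gives, for all $R\ge\rho$ and $j\in\{1,2\}$,

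$$\theta(R)\ge\theta(\rho)/4,\qquad\qquad\theta(\rho)\le\varepsilon\rho^j\ \Longrightarrow\ \theta(R)\lesssim(R/\rho)^{j-1}\theta(\rho). \tag{3}$$

**Edges.** Let $\Pi$ project onto the eigenvalues in $(0,1/(2\rho^2)]$, and let $m$ be its diagonal entry. By Lemma A.1(a) and the triangle inequality, $2m-2\Pi(x,y)\le m$ whenever $d(x,y)\le\rho$. Thus $\Pi(x,y)\ge m/2$ on that ball. Since $\sum_y\Pi(x,y)^2=m$, we get $m\le4/v(\rho)$. Since $\sum_y\Pi(x,y)=0$, we get $m=0$ when $\rho\ge D$.

Decompose $\int\lambda r\,d\mu$ dyadically. Lemma A.1(a) then bounds every edge by

$$f_r(e)^2\lesssim1+\sum_{\rho=1,2,4,\ldots\le D}\frac{g(\rho)}{\theta(\rho)}.$$

By (3) and $D\le K^5$, the terms with $\rho\ge K$ sum to $O(K^2/\theta(K))$. For $\rho<K$ we have $g(\rho)=1+\rho^3/K$, and (3) with $j=2$ gives

$$\frac1{\theta(\rho)}\lesssim\frac1{\rho^2}+\frac{K}{\rho\,\theta(K)}.$$

Summing the geometric series, we obtain

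$$f_r(e)^2\lesssim1+K^2/\theta(K). \tag{4}$$

**Pairs.** Let $d(x,y)=R$ and $k=\lfloor(R-1)/6\rfloor$. Write $\lambda=2\Delta\sin^2\varphi$ and define

$$p(\lambda)=\Big(\frac{\sin((2k+1)\varphi)}{(2k+1)\sin\varphi}\Big)^3 .$$

This is a polynomial of degree $3k<R/2$ with $p(0)=1$. Since $2k+1\ge R/6$, it satisfies $p^2\lesssim\min\{1,(R^2\lambda)^{-3}\}$ on $(0,2\Delta]$. The two monotonicity properties above therefore give $r\gtrsim R^3g(R)\,p^2$ there.

The vector $p(\mathbf L)\mathbf e_x$ has sum 1 and is supported in a ball of radius $R$. Hence $\int p^2d\mu=\|p(\mathbf L)\mathbf e_x\|^2\ge1/v(R)$. Lemma A.1(b) now gives $f_r(x,y)^2\gtrsim R^2g(R)/\theta(R)$. We also have $f_r(x,y)^2\ge2r(2\Delta)\gtrsim1$. Combining these with (4),

$$\operatorname{dist}(f_r)^2\lesssim\max_{R\le D}\ \Big(1+\frac{K^2}{\theta(K)}\Big)\min\Big\{R^2,\ \frac{\theta(R)}{g(R)}\Big\}.$$

For $R\le K$, the minimum is at most $\min\{K^2,4\theta(K)\}$, so the product is $O(K^2)$.

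For $R=uK$ with $u>1$, we have $1\le\theta(R)\le K^4/u$ and $g(R)\ge K^2u^{-1/3}$. The product is then at most $K^2+u^{1/3}\theta(R)/\theta(K)$. We bound the last term in three cases.

- If $\theta(K)>\varepsilon K^2$, it is at most $K^2/\varepsilon$.
- If $\varepsilon K<\theta(K)\le\varepsilon K^2$, then (3) with $j=2$ bounds it by a constant times $u^{1/3}\min\{u,K^3/u\}\le K^2$.
- If $\theta(K)\le\varepsilon K$, then (3) with $j=1$ bounds it by a constant times $u^{1/3}\le K^{4/3}$.

Hence $\operatorname{dist}(f_r)\lesssim K$. ∎

## B PROOFS FOR ENCODINGS WITH LOW DISTORTION

### B.1 The Heat-Trace Filter

*Proof of Theorem 4.1.* Since $Z(0)=n$ and $Z(\infty)=1$, Lemma A.1(a) gives

$$\sum_{y\sim x}f_{r_\star}(x,y)^2=2\int_0^\infty\frac{-Z'(t)}{Z(t)}\,dt=2\log n .$$

This proves the upper bound. In the edge-transitive case the $\Delta$ summands are equal, which saves a factor $\sqrt\Delta$.

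Now let $d(x,y)=R\ge1$. We have

$$f_{r_\star}(x,y)^2=\int_0^\infty2\Big(1-\frac{e^{-t\mathbf L}(x,y)}{Z(t)/n}\Big)dt,$$

and the integrand is nonnegative. It suffices to show that it is at least 1 when $\Delta t\le R^2/(72\log n)$. Note that $e^{-t\mathbf L}=\mathbf H_{\Delta t}$ for uniform weights.

If $R\ge8\log n$, the claim follows from Lemma A.2 and $Z\ge1$. Otherwise $\Delta t\le R/9$. In that case $Z(t)/n=e^{-t\mathbf L}(x,x)\ge e^{-\Delta t}$, while

$$e^{-t\mathbf L}(x,y)\le e^{-\Delta t}\sum_{j\ge R}\frac{(\Delta t)^j}{j!}\le e^{-\Delta t}\sum_{j\ge1}(e/9)^j\le\tfrac12e^{-\Delta t}.\qquad∎$$

*Proof of Corollary 4.2.* The double cover is connected and walk-regular, with $2n$ nodes and degree $\Delta$. Its eigenvectors are $(\mathbf u_k,\pm\mathbf u_k)/\sqrt2$, with eigenvalues $\lambda_k$ and $2\Delta-\lambda_k$. The distance from $(x,0)$ to $(y,0)$ is the length of the shortest even walk from $x$ to $y$. Apply Theorem 4.1 to these pairs. ∎

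### B.2 Realization by LLPE

We need many polynomials of low degree whose mass lies at low frequencies.

**Lemma B.1.** *Let $G$ be walk-regular of degree $\Delta$, and let $k\ge\max\{2,\log n\}$ and $R$ be integers with $C'_\Delta k\log k\le R\le D$, where $C'_\Delta$ is sufficiently large. There is a $k$-dimensional space of polynomials of degree less than $R/2$ on which*

$$\int\lambda\phi^2d\mu\lesssim\Big(\frac{k\log k}R\Big)^2\int\phi^2d\mu .$$

*Proof.* **Orthogonal polynomials.** The measure $\mu$ has at least $D+1$ atoms, so it has orthonormal polynomials $p_0,\dots,p_D$. Their zeros are positive, and we choose signs so that $\psi_j=p_j(0)>0$. The three-term recurrence then reads

$$\lambda p_j=-a_jp_{j+1}+b_jp_j-a_{j-1}p_{j-1},\qquad0<a_j\le2\Delta\quad(0\le j<D),$$

with $p_{-1}=0$. For a sequence $g$ supported on $0\le j<R/2$, let $\phi=\sum_jg_j\psi_jp_j$. Eliminating $b_j$ by the recurrence at $\lambda=0$ gives

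$$\int\phi^2d\mu=\sum_jg_j^2\psi_j^2,\qquad\int\lambda\phi^2d\mu=\sum_ja_j\psi_j\psi_{j+1}(g_{j+1}-g_j)^2. \tag{5}$$

We will use $a_j\psi_j\psi_{j+1}\le\Delta(\psi_j^2+\psi_{j+1}^2)$.

Put $W_j=\sum_{i\le j}\psi_i^2$. The polynomial $\sum_{i\le j}\psi_ip_i$ has value $W_j$ at 0 and squared norm $W_j$. Since $\mu(\{0\})=1/n$, it follows that $1\le W_j\le n$.

Apply Lemma A.1 to $\phi^2$ and to two nodes at distance $R$. The triangle inequality along a shortest path gives

$$\int\phi^2d\mu\le R^2\int\lambda\phi^2d\mu. \tag{6}$$

**Choosing windows.** Let $\ell=\lfloor R/(20k)\rfloor$. Consider the $2k$ windows $[i,i+3\ell]$ with $i=0,4\ell,\dots,4(2k-1)\ell$, all of which lie below $R/2$. The product of their ratios $W_{i+3\ell}/W_i$ is at most $n\le e^k$. So at least $k$ windows have ratio at most $e$.

Fix such a window. Let $M=[i+\ell,i+2\ell]$ and $m=\sum_{j\in M}\psi_j^2$. Apply (5) and (6) to the sequence that equals 1 before $M$, falls linearly to 0 across $M$, and vanishes afterwards. This gives $W_i\le2\Delta mR^2/\ell^2$, and hence $W_{i+3\ell}\lesssim k^2m$.

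**One polynomial per window.** We can therefore choose $\beta\lesssim(\log k)/\ell$ with

$$e^{-\beta\ell}\le\tfrac12,\qquad e^{-2\beta\ell}\,W_{i+3\ell}\le m .$$

For large $C'_\Delta$ we have $\beta\le1$. Let $\gamma_j=\exp(-\beta\min_{j'\in M}|j-j'|)$ and $g_j=(\gamma_j-e^{-\beta\ell})_+$.

This sequence vanishes outside the interior of the window. It satisfies $|g_{j+1}-g_j|\le2\beta\min\{\gamma_j,\gamma_{j+1}\}$, and its polynomial has $\int\phi^2d\mu\ge m/4$. By (5),

$$\int\lambda\phi^2d\mu\le8\Delta\beta^2\sum_{j=i}^{i+3\ell}\gamma_j^2\psi_j^2\le16\Delta\beta^2\Big(\int\phi^2d\mu+m\Big)\le80\Delta\beta^2\int\phi^2d\mu .$$

The windows are separated, so the $k$ polynomials are orthogonal for both forms in (5). Their span has the required property. ∎

*Proof of Theorem 4.3.* The projections of $\mathbf z$ onto the eigenspaces are independent and uniform on spheres. Giving them independent $\chi$-distributed lengths produces a standard Gaussian vector $\mathbf z'$. By interpolation, each $h(\mathbf L)\mathbf z'$ equals $\tilde h(\mathbf L)\mathbf z$ for a polynomial $\tilde h$ of degree less than $n$. It thus suffices to build the encoding from $\mathbf z'$.

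Let $k=\lceil80\log n\rceil$ and $R_0=C'_\Delta k\log k$. For each power of two $R\in[R_0,D]$, take a $\mu$-orthonormal basis $\phi_1,\dots,\phi_k$ of the space in Lemma B.1. Define

$$Y_R(x)=\frac R{\sqrt k}\big((\phi_i(\mathbf L)\mathbf z')(x)\big)_{i\le k}.$$

Each difference $Y_R(x)-Y_R(y)$ is a centered Gaussian vector. If $d(x,y)\ge R$, its covariance is $(2R^2/k)\mathbf I$ by Lemma A.1(b). If $x\sim y$, its covariance has norm $\lesssim k\log^2k$ by Lemmas A.1(a) and B.1.

A $\chi^2_k$ variable falls below $k/2$, or exceeds $2k$, with probability at most $e^{-k/16}\le n^{-5}$ each. Take a union bound over pairs and scales. With probability at least $1-1/n$, the norm $\|Y_R(x)-Y_R(y)\|$ is at least $R$ whenever $d(x,y)\ge R$, and is $\lesssim k\log k$ on every edge.

Concatenate the $O(\log n)$ blocks. Every edge has length $\lesssim\sqrt{\log n}\,k\log k$. A pair with $d(x,y)\ge2R_0$ is separated by at least $d(x,y)/2$, using the scale $R\in(d(x,y)/2,\,d(x,y)]$.

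Finally, a linear Johnson–Lindenstrauss map reduces the dimension to $O(\log n)$ at the cost of a constant factor. Linear combinations of LLPE columns are again LLPE columns, so rescaling completes the proof. ∎

**Why the closest pairs are excluded.** Replace each node of a cycle by two nonadjacent twins, each joined to both copies of its two neighbors. The resulting graph is 4-regular and vertex-transitive. For twins $x,x'$, the vector $\mathbf e_x-\mathbf e_{x'}$ has eigenvalue 4. Hence every LLPE satisfies $\|\mathbf P_x-\mathbf P_{x'}\|=c\,|\mathbf z'(x)-\mathbf z'(x')|$, with the same $c$ for all twins. These $n/2$ differences are independent Gaussians. With probability tending to one, the largest exceeds the smallest in absolute value by a factor greater than $n$.

### B.3 Extension to All Graphs

**Lemma B.2.** *For all positive weights $w$ with sum 1,*

$$\sum_{e\in E}w_e\operatorname{hel}_w(e)^2\le\tfrac12\log n .$$

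*Proof.* Let $k_t(x,z)=\mathbf H_t(x,z)/\pi(z)$. This kernel is symmetric, and it is positive for $t>0$. Define

$$S(t)=\sum_{x,z}\pi(x)\pi(z)\,k_t(x,z)\log k_t(x,z).$$

Then $S(0)$ is the entropy of $\pi$, which is at most $\log n$, and $S(\infty)=0$. Since $\partial_tk_t(\cdot,z)=-(\mathbf I-\mathbf Q)k_t(\cdot,z)$, summation by parts gives

$$-S'(t)=\frac12\sum_z\pi(z)\sum_{xy\in E}w_{xy}\big(k_t(x,z)-k_t(y,z)\big)\big(\log k_t(x,z)-\log k_t(y,z)\big).$$

The inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$ now yields

$$-S'(t)\ge2\sum_{xy\in E}w_{xy}\sum_z\Big(\sqrt{\mathbf H_t(x,z)}-\sqrt{\mathbf H_t(y,z)}\Big)^2 .$$

Integrating over $t$ proves the lemma. ∎

*Proof of Theorem 4.5.* **Choice of weights.** Let

$$\mathcal W=\Big\{w:\ \textstyle\sum_ew_e=1,\ \ w_e\ge\frac1{2|E|}\text{ for all }e\Big\},\qquad F(w)=\big(\operatorname{hel}_w(e)^2\big)_{e\in E}.$$

The set $\mathcal W$ is compact and convex. On it, both $\min\pi$ and the spectral gap of $\mathbf I-\mathbf Q$ are bounded away from zero. The integrand defining $F_{xy}(w)$ is continuous in $w$ and is at most $\|\mathbf H_t(x,\cdot)-\mathbf H_t(y,\cdot)\|_1$, which decays exponentially, uniformly on $\mathcal W$. Hence $F$ is continuous.

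By Brouwer's theorem, the map $w\mapsto\operatorname{Proj}_{\mathcal W}(w+F(w))$ has a fixed point $w$, where $\operatorname{Proj}_{\mathcal W}$ is the nearest-point projection. The characterization of this projection, followed by Lemma B.2, gives

$$\langle F(w),w'\rangle\le\langle F(w),w\rangle\le\tfrac12\log n\qquad\text{for all }w'\in\mathcal W .$$

Given an edge $e$, let $w'$ place weight $1/(2|E|)$ on every edge and an additional $1/2$ on $e$. We obtain $\operatorname{hel}_w(e)^2\le\log n$. The triangle inequality gives the upper bound.

**Comparison of the two distances.** For probability vectors $p$ and $q$, Cauchy–Schwarz gives

$$\tfrac12\|p-q\|_1\le\tfrac12\|\sqrt p-\sqrt q\|_2\,\|\sqrt p+\sqrt q\|_2\le\|\sqrt p-\sqrt q\|_2 .$$

Thus $\operatorname{tv}_w\le\operatorname{hel}_w$.

**Lower bound.** Let $d(x,y)=R\ge1$ and $t\le R^2/(256\log n)$. We claim that at time $t$, the walk is at distance at least $R/2$ from its starting node with probability at most $1/4$.

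If $R\ge16\log n$, sum Lemma A.2 with $s=R/2$ over the possible endpoints. The lemma applies because $\min\pi\ge1/(4|E|)\ge n^{-4}$. If $R<16\log n$, then $t\le R/16$. The number of jumps has mean $t$, so Markov's inequality proves the claim.

The set $\{z:d(x,z)<R/2\}$ therefore has probability at least $3/4$ under $\mathbf H_t(x,\cdot)$ and at most $1/4$ under $\mathbf H_t(y,\cdot)$. The total variation distance is at least $1/2$ for all such $t$, and so $\operatorname{tv}_w(x,y)^2\ge R^2/(1024\log n)$. ∎

*Proof of Proposition 4.6.* We use the notation of Appendix A.2. With uniform weights, $\mathbf H_t=e^{-t\mathbf L/3}$. For $z\in\{x,x',y\}$ the vector $\mathbf e_z$ is radial, so (1) gives

$$\|\mathbf H_t(z,\cdot)-\pi\|_1\le\sqrt n\,e^{-t/(24n)}.$$

The integral of this bound beyond $T=48n\log n$ is $O(1)$. Hence $\operatorname{hel}_w(x,y)^2=O(n\log n)$.

Since $xx'$ is a bridge, $\mathbf L\mathbf 1_B=\mathbf e_x-\mathbf e_{x'}$. Therefore

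$$\int_0^\infty\big(\mathbf H_t(x,B)-\mathbf H_t(x',B)\big)dt=\int_0^\infty\mathbf 1_B^\top\mathbf Le^{-t\mathbf L/3}\mathbf 1_B\,dt=3|B|\Big(1-\frac{|B|}n\Big)\ge\frac{3n}8 .$$

Times beyond $T$ contribute $O(1)$, so Cauchy–Schwarz on $[0,T]$ gives $\operatorname{tv}_w(x,x')^2=\Omega(n/\log n)$.

For either distance, the pair $x,y$ is thus only $O(\log n)$ times as far apart as the ends of the edge $xx'$. Since $d(x,y)=\Omega(\sqrt n)$, the distortion is $\Omega(\sqrt n/\log n)$. ∎
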